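# Sharp Trajectory-Level Guarantees of Statewise $f$-Divergence Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy optimization is often regularized by an $f$-divergence charged at every visited state. Forward KL is chosen to preserve the diversity of the reference policy, and $\chi^2$ to avoid outputs that the reference rarely produces. Both choices are justified by one-step problems. We ask whether the regularized optimum keeps these properties as the effective horizon $H$ grows, and we find sharp thresholds in the ratio $B$ of total reward to regularization weight. Coverage is decided by $f$ at infinity: for mass-covering $f$, the worst-case forward KL between trajectory laws is bounded if $B<f'(\infty)$ and is asymptotic to $\sqrt{2H(B-f'(\infty))/f''(1)}$ if $B>f'(\infty)$. Amplification of rare outputs is decided by $f$ at zero: for nondecreasing $f''$ and $1<p\le2$, the $p$-th moment of the likelihood ratio is bounded exactly when $B<|f'(0)|+f(0)/(p-1)$. We also find the exact threshold for $\chi^2$ under deterministic transitions, and the asymptotic critical exponent for every $f$.

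## 1 Introduction

Reinforcement learning for language models penalizes departures from a reference policy, usually by reverse KL. Other $f$-divergences have been proposed to improve diversity [2, 3] or robustness to reward errors [4]. When the penalty applies to the whole response, their effect is easy to see. For rewards in $[0,R]$, weight $\lambda$ and $B=R/\lambda$, forward KL keeps the optimal likelihood ratio above $1/(1+B)$, and $\chi^2$ keeps it below $1+B/2$.

Dai, Liu, Zhang and Wen [1] bring these divergences to discounted Markov decision processes (MDPs). Their objective charges $D_f(\pi(s),\pi_{\rm ref}(s))$ at each state visited by the learned policy. They prove that PPO-Clip converges to its optimum under forward and reverse KL. For reverse KL, the chain rule turns this statewise penalty into a divergence between trajectory laws. For the other divergences they list, it does not. So does their optimum have the properties for which $f$ was chosen?

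**Contributions.** We answer this question in the worst case over MDPs with total reward at most $R$.

(1) For every mass-covering $f$, we locate a phase transition at $B=f'(\infty)$ and determine the growth of the trajectory-level forward KL above it, including the constant. In this regime the forward-KL optimum can collapse onto one prescribed answer.

(2) For every $f$, moments of the likelihood ratio are bounded uniformly in the horizon up to the order $1+(c_f+o(1))/B$ as $B\to\infty$, and no further. Here $c_f$ is the largest multiple of reverse KL that $f$ dominates. For nondecreasing $f''$ we find the exact threshold.

(3) The statewise $\chi^2$ penalty bounds the trajectory-level $\chi^2$-divergence uniformly in the horizon if and only if $R<3\lambda$. For deterministic transitions, as in token generation, the condition is $R<4\lambda$. Above these thresholds the divergence can grow exponentially in $H$.

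**Related Work.** Laidlaw, Singhal and Dragan [5] show that penalties on action distributions can fail to prevent reward hacking, and they propose penalizing occupancy measures. Tang and Munos [6] point out that token-level forward KL differs from its sequence-level counterpart. Yao et al. [7] derive the policy gradient for token-wise $f$-divergences. These works identify the mismatch between the two levels, and we determine its size at the optimum. The closest result about the optimum is due to Liu [8] and concerns reverse KL. There, the likelihood ratio is bounded for deterministic transitions and a fixed horizon, and a power-type coverage bound holds in general.

We use the regularized Bellman equation of [9] and the total-reward normalization of [10]. Our moment bounds are reverse Hölder inequalities, analogous to those for exponentials of BMO martingales [11], and we prove them by Burkholder's method of special functions [12]. The constant $c_f$ is the domination constant of Sason and Verdú [13].

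**Notation.** We write $\mathbb E_{\rm ref}$ and $\mathbb E_*$ for expectations over trajectories of the reference and optimal policies. For a distribution $q$ on actions, $\mathbb E_q$ averages over $a\sim q$. We put $z_\pm=\max\{\pm z,0\}$ and $f_{\rm KL}(x)=x\log x-x+1$. For an exponent $p>1$, we put $\theta=p-1$ and $\phi_p(x)=x^p-1-p(x-1)\ge0$.

## 2 Preliminary

An *instance* consists of a finite MDP $(\mathcal S,\mathcal A,\mathcal P,r,\gamma)$, an initial state $s_0$ from which all states are reachable, and a strictly positive policy $\pi_{\rm ref}$. We take $\gamma=1-1/H$ for an integer $H\ge2$. Action sets may depend on the state, since duplicating actions makes them equal in size. To *terminate* means to enter an absorbing state with one action and no reward.

**Assumption 2.1.** Rewards are nonnegative, and $\sum_t r(s_t,a_t)\le R$ on every feasible trajectory.

**Assumption 2.2.** The generator satisfies $f\in C^2(0,\infty)$, $f''>0$ and $f(1)=f'(1)=0$.

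The condition $f'(1)=0$ is a normalization, because adding a multiple of $x-1$ to $f$ does not change $D_f(\pi,q)=\sum_a q_af(\pi_a/q_a)$. Values at $0$ and $\infty$ are limits. We write $\sigma=f''(1)$, $\ell=f'(\infty)$ and $c_f=\inf_{x>0,\,x\ne1}f(x)/f_{\rm KL}(x)$. We call $f$ *mass-covering* if $f'(0)=-\infty$.

**Table 1.** Constants for the divergences listed in [1]. All but $\chi^2$ are mass-covering.

| Divergence | $f(x)$ | $\sigma$ | $\ell$ | $c_f$ |
|---|---|---|---|---|
| reverse KL | $x\log x-x+1$ | $1$ | $\infty$ | $1$ |
| forward KL | $x-1-\log x$ | $1$ | $1$ | $0$ |
| $\alpha$-divergence, $0<\alpha<1$ | $\frac{x^{1-\alpha}-(1-\alpha)x-\alpha}{\alpha(\alpha-1)}$ | $1$ | $1/\alpha$ | $0$ |
| Jensen–Shannon | $x\log x-(x+1)\log\frac{x+1}2$ | $1/2$ | $\log2$ | $0$ |
| $\chi^2$ | $(x-1)^2$ | $2$ | $\infty$ | $1$ |

The objective of [1] is
$$\mathbb E_\pi\sum_{t\ge0}\gamma^t\big[r(s_t,a_t)-\lambda D_f(\pi(s_t),\pi_{\rm ref}(s_t))\big].$$
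After dividing by $\lambda$, we may take $\lambda=1$ and total reward at most $B=R/\lambda$. The optimal value $V$ is the unique solution of the Bellman equation [9]
$$V(s)=\max_{\pi(s)}\big\{\langle\pi(s),Q(s,\cdot)\rangle-D_f(\pi(s),\pi_{\rm ref}(s))\big\},\qquad Q=r+\gamma\mathcal PV. \tag{2.1}$$
The maximizers are unique and form the optimal policy $\pi^*$.

Let $L_t=\prod_{i<t}\pi^*(a_i|s_i)/\pi_{\rm ref}(a_i|s_i)$. We study
$$\mathcal K(B,H)=\sup\ \mathbb E_{\rm ref}\sum_{t\ge0}\gamma^t\,{\rm KL}(\pi_{\rm ref}(s_t)\,\|\,\pi^*(s_t)),\qquad \mathcal M_p(B,H)=\sup\ \mathbb E_{\rm ref}L_H^p,$$
where the suprema run over all instances. We write $\mathcal M_p^{\rm det}$ for the supremum over deterministic transitions.

By the chain rule, the expectation defining $\mathcal K$ is the forward KL between the two trajectory laws, stopped at an independent geometric time of mean $H$. It measures lost coverage. The moments measure amplification, and $\mathbb E_{\rm ref}L_H^2-1$ is the $\chi^2$-divergence over the first $H$ steps. Note that $\mathbb E_{\rm ref}L_t^p=\mathbb E_*L_t^\theta$. This quantity is nondecreasing in $t$, since $L_t$ is a martingale under the reference.

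## 3 Properties of the $f$-divergence regularized optimum

Define
$$g(x)=xf'(x)-f(x),\qquad b(x)=(x-1)f'(x)-f(x).$$
Since $b'(x)=(x-1)f''(x)$, the function $b$ strictly decreases on $(0,1]$ and strictly increases on $[1,\infty)$. Also $b(x)\sim\sigma(x-1)^2/2$ as $x\to1$. At a fixed state we abbreviate $q=\pi_{\rm ref}(s)$, $Q_a=Q(s,a)$ and $x_a=\pi^*(a|s)/q_a$.

**Lemma 3.1 (Optimality conditions).** *At every state there is $\nu\in[\min_aQ_a,\max_aQ_a]$ such that*
$$Q_a-\nu\le f'(x_a),\ \text{ with equality if }x_a>0,\qquad V=\nu+\mathbb E_q\,g(x). \tag{3.1}$$
*Conversely, a policy and a function $V$ that satisfy (3.1) at all states, with $Q=r+\gamma\mathcal PV$, are optimal. Moreover $V,Q\ge0$. If a feasible history reaches $s$ with collected reward $G$, then $G+V(s)\le B$ and $G+Q(s,a)\le B$.*

*Proof.* The first relation is the KKT condition for the concave problem (2.1). It gives $V=\mathbb E_q[xQ-f(x)]=\nu+\mathbb E_q\,g(x)$. Some $x_a$ is at least $1$ and some is at most $1$, which locates $\nu$. The converse follows from uniqueness in (2.1). The lower bounds hold because $\pi_{\rm ref}$ pays no penalty. The upper bounds follow from $D_f\ge0$ and Assumption 2.1. ∎

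### 3.1 Drift of the value under the reference policy

For mass-covering $f$, all $x_a$ are positive, and (3.1) gives
$$|f'(x_a)|\le B,\qquad \Gamma(s):=V(s)-\mathbb E_qQ=\mathbb E_q\,b(x)\ge0. \tag{3.2}$$

**Lemma 3.2 (Drift budget).** *For mass-covering $f$ and every $c\ge0$,*
$$\mathbb E_{\rm ref}\sum_t\gamma^t\,\Gamma(s_t)\,\mathbf 1\{V(s_t)\le c\}\le c.$$

*Proof.* Put $U=\min\{V,c\}$, and let $s'$ follow $s$ under the reference. If $V(s)\le c$, then $\gamma\mathbb EU(s')\le\mathbb E_qQ=U(s)-\Gamma(s)$. Otherwise $\gamma\mathbb EU(s')\le c=U(s)$. Multiply by $\gamma^t$, take expectations and telescope. ∎

**Remark 3.3 (Reverse KL).** For $f=f_{\rm KL}$ we have $b(x)=x-1-\log x$, so Lemma 3.2 gives $\mathcal K\le B$. Also $\log x_a=Q_a-V$, so under deterministic transitions telescoping gives $L_t\le e^B$. These standard bounds are the baseline for Section 4.

### 3.2 A supermartingale criterion for moments

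**Lemma 3.4.** *Let $p>1$, and let $\Phi:[0,B]\to(0,\infty)$ be differentiable, convex and nonincreasing. Suppose that*
$$x^p\Phi(Y)\le\big(1+p(x-1)\big)\Phi(W)+g(x)\Phi'(W) \tag{3.3}$$
*whenever $W,Y\in[0,B]$, $x\ge0$ and $Y-W\le f'(x)$, with equality if $x>0$. If $\Phi$ is affine or the transitions are deterministic, then $\mathbb E_{\rm ref}L_t^p\le\Phi(0)/\Phi(B)$ for all $t$.*

*Proof.* Let $G_t=\sum_{i<t}r(s_i,a_i)$ and $Z_t=G_t+V(s_t)$. By Lemma 3.1, (3.3) applies with $W=G_t+\nu$ and $Y=G_t+Q_a$. Averaging over $q$ and using convexity gives
$$\mathbb E_q\big[x^p\Phi(G_t+Q)\big]\le\Phi(W)+(V(s_t)-\nu)\Phi'(W)\le\Phi(Z_t).$$
Given the history and $a_t=a$, the mean of $Z_{t+1}$ is at least $G_t+Q_a$, because $V\ge0$ and $\gamma<1$. Under either hypothesis, the conditional mean of $\Phi(Z_{t+1})$ is therefore at most $\Phi(G_t+Q_a)$. Hence $L_t^p\Phi(Z_t)$ is a supermartingale under the reference, and the bound follows. ∎

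**Corollary 3.5.** *Let $C>B$. Suppose that every $x\ge0$ with $f'(x)$ finite satisfies at least one of*
$$\text{(a)}\ \ C\phi_p(x)\le f(x)+(x^p-x)f'(x),\qquad \text{(b)}\ \ C\phi_p(x)\le f(x)+\theta(x-1)f'(x).$$
*Then $\mathcal M_p(B,H)\le C/(C-B)$ for all $H$.*

*Proof.* For $\Phi(z)=C-z$, condition (3.3) reads
$$(C-W)\phi_p(x)\le f(x)+(x^p-x)f'(x).$$
This follows from (a) because $W\ge0$. It follows from (b) because $W\ge-f'(x)$ and $x^p-x-\phi_p(x)=\theta(x-1)$. ∎

## 4 Trajectory-level guarantees of the regularized optimum

### 4.1 Coverage under mass-covering regularizers

When $\ell<\infty$, moving probability to a very rare action costs only about $\ell$ per unit. The next example repeats a small move of this kind at every step.

Let $f$ be mass-covering with $\ell<\infty$, and let $\zeta\in\{0,1\}$. The state $s_0$ has the following actions, with action 1 absent when $\zeta=0$.

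| Action | Reference probability | Reward | Next state |
|---|---|---|---|
| 0 (wait) | $q_0=1-\zeta/H-\kappa$ | $0$ | $s_0$ |
| 1 (answer) | $\zeta/H$ | $0$ | $s_1$ |
| 2 (shortcut) | $\kappa$ | $r_\circ\le B$ | terminate |

The state $s_1$ has an optimal value $v\ge0$ that does not depend on $H$. We set $v=0$ when $\zeta=0$. Since $b(x)/x\to0$ as $x\to\infty$, we can choose $\kappa=\kappa_H>0$ with $H\kappa\to0$ and $H\kappa\,b(1/\kappa)\to0$. For forward KL, $\kappa=H^{-2}$ works.

**Lemma 4.1 (Shortcut MDP).** *Suppose $r_\circ>v+\ell$, and let $H\to\infty$. Then $\pi^*(1|s_0)\le1/H$ and $\pi^*(2|s_0)\sim1-x_0=\Theta(H^{-1/2})$. If $\zeta=0$, then $1-x_0\sim\sqrt{2(r_\circ-\ell)/(\sigma H)}$.*

*Proof.* Write $V=V(s_0)$. The three action values are $\gamma V$, $\gamma v$ and $r_\circ$, so
$$H\,\Gamma(s_0)=V+\zeta(V-v)+o(1).$$
By (3.2), the ratio $x_2\le1/\kappa$ is bounded away from zero, so $H\kappa\,b(x_2)\to0$. The identity in (3.2) now gives
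$$Hq_0\,b(x_0)=V+\zeta\big(V-v-b(x_1)\big)+o(1). \tag{4.1}$$
The right side is at most $2B+o(1)$. Hence $x_0\to1$ and $\nu=\gamma V-f'(x_0)=V+o(1)$.

From $r_\circ-\nu=f'(x_2)<\ell$ we get $\nu>r_\circ-\ell>v$. If $\zeta=1$, it follows that $x_1<1$ and $b(x_1)\le|f'(x_1)|=V-v+o(1)$. So the right side of (4.1) is at least $r_\circ-\ell-o(1)$, and $|x_0-1|=\Theta(H^{-1/2})$.

Since $x_0\le1/q_0=1+O(1/H)$, we have $x_0<1$ for large $H$, and $\pi^*(2|s_0)=1-x_0+O(1/H)$. Thus $x_2\to\infty$, so $\nu$ and $V$ tend to $r_\circ-\ell$. For $\zeta=0$, the last claim follows from (4.1). ∎

This example is asymptotically the worst one.

**Theorem 4.2 (Square-root law).** *Let $f$ be mass-covering. If $B<\ell$, then $\sup_H\mathcal K(B,H)<\infty$. If $B\ge\ell$, then*
$$\lim_{H\to\infty}\frac{\mathcal K(B,H)}{\sqrt H}=\sqrt{\frac{2(B-\ell)}{\sigma}}.$$
*The same limit is attained by deterministic MDPs with two states.*

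*Proof.* By (3.2), all ratios are at least $\underline x=(f')^{-1}(-B)>0$. The statewise forward KL therefore satisfies
$$k(s):=\mathbb E_q[-\log x]=\mathbb E_q[x-1-\log x]\le\log(1/\underline x).$$
On every compact subset of $(0,\infty)$, the function $x-1-\log x$ is at most a constant times $b(x)$. If $B<\ell$, all ratios lie in $[\underline x,(f')^{-1}(B)]$. Then $k\le C\,\Gamma$, and Lemma 3.2 with $c=B$ gives $\mathcal K\le CB$.

Now let $B\ge\ell$. Fix $\eta\in(0,\ell)$ and put $c=B-\ell+2\eta$. Constants below depend only on $f$, $B$ and $\eta$.

*States with $V(s)>c$.* We claim that $k\le C\,\Gamma$. If $\nu\ge B-\ell+\eta$, then $f'(x_a)\le\ell-\eta$ for all $a$, and the compactness argument applies. Otherwise
$$\eta<V-\nu=\Gamma+\mathbb E_qf'(x).$$
Since $f'\le\ell$ and $f'(1)=0$, and $b$ is bounded away from zero outside each neighborhood of $1$, we have $f'\le\eta/2+C'b$. So $\Gamma\ge\eta/(2+2C')$, and the claim follows because $k$ is bounded.

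*States with $V(s)\le c$.* For all $x\ge\underline x$,
$$-\log x\le(1+\eta)\sqrt{2b(x)/\sigma}+C\,b(x).$$
This is trivial for $x\ge1$. It follows from Taylor expansion near $1$ and from compactness on the remaining interval. Jensen's inequality gives $k\le(1+\eta)\sqrt{2\Gamma/\sigma}+C\,\Gamma$.

The discount weights sum to $H$. Cauchy–Schwarz and Lemma 3.2, applied at the levels $c$ and $B$, give
$$\mathcal K(B,H)\le(1+\eta)\sqrt{2Hc/\sigma}+CB.$$
Dividing by $\sqrt H$, then letting $H\to\infty$ and $\eta\to0$, proves the upper bound.

For the lower bound we may assume $B>\ell$. Apply Lemma 4.1 with $\zeta=0$ and $r_\circ=B$. Since
$$\kappa\log x_2=\pi^*(2|s_0)\,\frac{\log x_2}{x_2}=o(1-x_0),$$
we have $k(s_0)\sim1-x_0$. The reference spends discounted time $1/(1-\gamma q_0)\sim H$ at $s_0$, which gives the matching bound. ∎

The loss of coverage is visible in the final answers.

**Corollary 4.3 (Collapse at fixed regularization).** *Take $\zeta=1$. Let the actions at $s_1$ be terminal answers $y$, with reference law $\mu$ and rewards $r_y\in[0,B]$. Let the shortcut output an answer $y^\circ$ with $r_\circ=r_{y^\circ}>v+\ell$. As $H\to\infty$, the answer law of $\pi_{\rm ref}$ tends to $\mu$, while $\pi^*$ outputs $y^\circ$ with probability $1-O(H^{-1/2})$.*

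*For forward KL, suppose rewards lie in $\{0,B\}$, correct answers have $\mu$-mass $1/2$, and $B\ge6$. Then $y^\circ$ can be any correct answer.*

*Proof.* The reference exits by the shortcut with probability at most $H\kappa\to0$. By Lemma 4.1, $\pi^*$ exits through $s_1$ with probability $O(H^{-1/2})$.

In the forward KL case, a policy at $s_1$ with error probability $z$ pays a penalty of at least $-\frac12\log(4z)$, by data processing. Hence
$$B-v\ge\min_{z>0}\{Bz-\tfrac12\log(4z)\}=\tfrac12+\tfrac12\log(B/2)>1=\ell.\qquad∎$$

**Remark 4.4.** This collapsed policy is the one to which forward-KL PPO-Clip converges in [1]. Under reverse KL on the same MDP, the shortcut is used with probability at most $e^{2B}H\kappa\to0$, so equally rewarded answers keep their reference proportions in the limit. Theorem 4.2 also gives a repair: adding any positive multiple of reverse KL to $f$ makes $\ell$ infinite.

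The lower bounds need a reference probability that shrinks with $H$. If $\min\pi_{\rm ref}$ is fixed, all ratios lie in a compact set, and the first part of the proof of Theorem 4.2 gives a bound independent of $H$.

### 4.2 Amplification under general transitions

Define the critical exponent
$$p_f(B)=\sup\{p\ge1:\ \sup_H\mathcal M_p(B,H)<\infty\}.$$
Under weak regularization, $p_f(B)-1$ depends to first order only on $c_f$.

**Theorem 4.5 (Critical exponent for every generator).** *If $p>1$ and $p(p-1)B<c_f$, then $\mathcal M_p(B,H)\le\big(1-p(p-1)B/c_f\big)^{-1}$. Moreover,*
$$\lim_{B\to\infty}B\,\big(p_f(B)-1\big)=c_f.$$

*Proof.* Put $C=c_f/(p\theta)$. Integrating $\phi_p''(x)=p\theta x^\theta f_{\rm KL}''(x)$ twice from $1$ gives $C\phi_p(x)\le\max\{1,x^\theta\}f(x)$. For $x\le1$ we have $(x^p-x)f'(x)\ge0$. For $x>1$ we have $xf'(x)\ge f(x)$, so $(x^p-x)f'(x)\ge(x^\theta-1)f(x)$. Corollary 3.5(a) proves the first claim, and hence $\liminf B(p_f(B)-1)\ge c_f$.

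For the converse, fix $\tau>c_f$. Choose a distribution $q$ on two actions and positive ratios $x_a$ with $\mathbb E_qx=1$ such that
$$D:=\mathbb E_qf(x)<\tau K,\qquad K:=\mathbb E_qf_{\rm KL}(x).$$
To do so, give one action a ratio at which $f<\tau f_{\rm KL}$ and a small mass $\delta$. The other action contributes only $O(\delta^2)$ to both averages.

Put $\Delta_a=f'(x_a)-\mathbb E_q\,g(x)$ and $\pi_a=q_ax_a$. Then $\mathbb E_\pi\Delta=D$ and $\mathbb E_\pi\log x=K$. Fix $\epsilon\in(0,1)$ with $D/(1-\epsilon)<\tau K$. For independent $a_1,\dots,a_N\sim\pi$, let
$$S=\sum_{i\le N}\Delta_{a_i},\qquad \xi=\frac{S_+}{1-\epsilon}+\frac{S_-}{\epsilon}.$$
By the law of large numbers, we can fix $N$ with $\mathbb E\xi<\tau NK$.

Build a reward-free binary tree of depth $N$, rooted at $s_0$, with reference $q$ at each internal node. Assign the value $\epsilon B$ to the root. If a node has value $V$, assign $(V+\Delta_a)/\gamma$ to its child along $a$. Add a goal state that pays $B$ and terminates.

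For $B$ large, and then $H$ large, each leaf value lies in $(0,\gamma B)$. Give each leaf one action that realizes its value by randomizing either between the root and the goal, or between the root and termination. As $H\to\infty$, the probability of returning to the root tends to $1-\xi/B$.

By Lemma 3.1, the assigned values are optimal and $\pi^*=\pi$ at internal nodes. Take $\theta=\tau/B$. On the event of repeated return, each round of $N+1$ steps multiplies $\mathbb E_*L^\theta$ by a factor that tends to
$$\mathbb E\Big[\Big(\prod_ix_{a_i}\Big)^{\tau/B}\Big(1-\frac\xi B\Big)\Big]=1+\frac{\tau NK-\mathbb E\xi}{B}+O(B^{-2}).$$
For large $B$ this exceeds $1$. Then $\mathcal M_p$ grows exponentially in $H$, so $p_f(B)\le1+\tau/B$. ∎

For a class of generators that includes $\chi^2$ and all higher power divergences, the threshold has a closed form. It is the same however fast $f$ grows at infinity.

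**Theorem 4.6 (Exact threshold).** *Suppose $f''$ is nondecreasing and $1<p\le2$. Put*
$$B^*=|f'(0)|+\frac{f(0)}{p-1}.$$
*Then:*

- *if $B<B^*$, then $\mathcal M_p(B,H)\le B^*/(B^*-B)$;*
- *if $B=B^*$, then $\mathcal M_p(B,H)=\Omega(\sqrt H)$;*
- *if $B>B^*$, then $\mathcal M_p(B,H)\ge e^{\Omega(H)}$.*

*Proof.* Since $f''$ is bounded on $(0,1]$, both $f(0)$ and $m:=|f'(0)|$ are finite. The functions
$$\frac{f(x)}{(x-1)^2}=\int_0^1(1-t)f''(1+t(x-1))\,dt,\qquad \frac{f'(x)}{x-1}=\int_0^1f''(1+t(x-1))\,dt$$
are nondecreasing. Comparing them with their values at $0$ gives
$$f(x)+\theta(x-1)f'(x)\ge B^*\theta(x-1)^2.$$
Multiplying $x^\theta\le1+\theta(x-1)$ by $x$ gives $\phi_p(x)\le\theta(x-1)^2$. Corollary 3.5(b) with $C=B^*$ proves the upper bound.

Now let $B\ge B^*$, so $B>m$. Put $x=1+\delta$ for small $\delta>0$. The state $s_0$ has two actions, both with zero reward. *Quit* terminates. *Go* has reference probability $1/x$. With probability $\varepsilon$ it leads to a goal state that pays $B$ and terminates, and otherwise it returns to $s_0$.

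We make the policy that always goes optimal, with $\nu=m$. Quit has $Q-\nu=f'(0)$, as a zero ratio permits. The rest of (3.1) requires
$$Q_{\rm go}=m+f'(x),\qquad V=Q_{\rm go}-\frac{f(x)}x-\Big(1-\frac1x\Big)f(0).$$
These values satisfy $Q_{\rm go}=\gamma(V+\varepsilon(B-V))$ for
$$\varepsilon=\frac{Q_{\rm go}/\gamma-V}{B-V}=\frac{f(0)\,\delta}{B-m}+O(\delta^2+1/H),$$
which lies in $(0,1)$ for small $\delta$ and large $H$.

Put $\Lambda=(1-\varepsilon)x^\theta$. Splitting according to the exit time gives
$$\mathbb E_*L_H^\theta\ge\Lambda^H+\varepsilon\sum_{t<H}\Lambda^t, \tag{4.2}$$
and
$$\log\Lambda=\Big(\theta-\frac{f(0)}{B-m}\Big)\delta+O(\delta^2+1/H).$$
If $B>B^*$, the coefficient of $\delta$ is positive, and a small fixed $\delta$ gives exponential growth. If $B=B^*$, take $\delta=H^{-1/2}$. Then $\Lambda^t=\Omega(1)$ for $t\le H$, and (4.2) is $\Omega(\sqrt H)$. ∎

### 4.3 Amplification under deterministic transitions

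The last two constructions use random transitions. Under deterministic transitions, reverse KL has a bounded likelihood ratio for every $B$ by Remark 3.3. The $\chi^2$ penalty still has a finite threshold, and identifying it requires a nonlinear $\Phi$.

**Theorem 4.7 (Exact threshold for $\chi^2$).** *Let $f(x)=(x-1)^2$ and $1<p\le2$. Then*
$$\sup_H\mathcal M_p^{\rm det}(B,H)<\infty\quad\Longleftrightarrow\quad B<\frac{2p}{p-1}.$$
*The growth is $\Omega(\sqrt H)$ at the threshold and $e^{\Omega(H)}$ above it, already for MDPs with two states.*

*Proof.* Halve the objective. Then $f'(x)=x-1$, $g(x)=(x^2-1)/2$, and the reward bound is $\beta=B/2$. Put $p'=p/\theta$ and $n=2p-1$.

*Upper bound.* For $\beta<p'$, take
$$\Phi(z)=(p'-z)(p'+2-z)^n.$$
This function is positive, decreasing and convex on $[0,\beta]$. To check (3.3), set
$$y=x-1,\qquad u=p'-W,\qquad w=u+2,\qquad h=p-n/w\in(\tfrac12,p).$$
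Then $\Phi(W)=uw^n$ and $\Phi'(W)=-2(1+pu)w^{n-1}$. The right side of (3.3) equals
$$w^{n-1}\big[(1+py)uw-(1+pu)(y^2+2y)\big]=w^n(u-y)(1+hy).$$
The left side equals $(1+y)^p(u-y)(w-y)^n$, also when $x=0$. Admissible values satisfy $y_0\le y<u$, where $y_0=-\min\{1,W\}$. It therefore suffices to prove, on this range, that
$$(1+y)^p(1-y/w)^n\le1+hy. \tag{4.3}$$

Consider $J(y)=p(1+hy)-h^2(1+y)$, which has positive slope $h(p-h)$. From $w=n/\theta+1-W$ we get $h-1=\theta(1-W)/w$. If $W\ge1$, then $J(y_0)=p(1-h)\ge0$. If $W<1$, then $h>1$ and
$$J(y_0)=\frac{1-W}{w}\,(hn-p\theta)\ge0,$$
because $n\ge p\ge p\theta$. Thus $J>0$ on $(y_0,u)$, and in particular $1+hy>0$ there.

Let $\psi(y)$ be the logarithm of the right side of (4.3) minus the logarithm of the left side. Then $\psi(0)=0$. Using $h-p+n/w=0$, we find
$$\psi'(y)=y\left[\frac{p}{1+y}-\frac{h^2}{1+hy}+\frac{n}{w(w-y)}\right].$$
The bracket is positive because $J>0$, so $\psi\ge0$. This proves (4.3), with the endpoint following by continuity. Lemma 3.4 gives the bound.

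*Lower bound.* Let $\beta\ge p'\ge2$. The state $s_0$ has three actions. *Wait* returns to $s_0$ with no reward, *succeed* pays $\beta$ and terminates, and *fail* terminates with no reward. For small $\varepsilon>0$, put
$$x=\frac{\gamma(1+\varepsilon\beta)}{2-\gamma+\gamma\varepsilon}=1+(\beta-1)\varepsilon+O(\varepsilon^2+1/H).$$
Give wait and succeed the reference probabilities $(1-\varepsilon)/x$ and $\varepsilon/\beta$, and give fail the remainder. The remainder is positive when $x\ge1$, which holds for the choices below and large $H$.

The ratios $(x,\beta,0)$ satisfy (3.1) with $\nu=1$. Indeed, they give $V=\frac12(1+(1-\varepsilon)x+\varepsilon\beta)$, and the value of waiting is $\gamma V=x$. So they are optimal, and (4.2) holds with $\Lambda=(1-\varepsilon)x^\theta$. Here
$$\log\Lambda=\theta(\beta-p')\,\varepsilon+O(\varepsilon^2+1/H).$$
Take a small fixed $\varepsilon$ if $\beta>p'$, and take $\varepsilon=H^{-1/2}$ if $\beta=p'$. ∎

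With $p=2$, Theorems 4.6 and 4.7 give the conditions $R<3\lambda$ and $R<4\lambda$. They also determine how far the optimum can amplify a rare event, such as the set of outputs on which a reward model is wrong.

**Corollary 4.8 (Rare events).** *Let $f(x)=(x-1)^2$ and $0<\rho<1$. Consider the bound*
$$\mathbb P_*(E)\le C\,\mathbb P_{\rm ref}(E)^\rho,$$
*required for all $H$, all instances and all events $E$ of the first $H$ steps, with $C$ depending only on $B$ and $\rho$. It holds for $\rho<\rho^*$ and fails for $\rho>\rho^*$, where*

- *$\rho^*=2/B$ for deterministic transitions and $B\ge4$;*
- *$\rho^*=1/(B-1)$ for general transitions and $B\ge3$.*

*Proof.* In each case $p^*=1/(1-\rho^*)\le2$ is the exponent at which $B$ equals the threshold. For $\rho<\rho^*$, apply Hölder's inequality with $p=1/(1-\rho)<p^*$.

Conversely, applying the bound to $E=\{L_H>z\}$ gives $\mathbb P_{\rm ref}(L_H>z)\le(C/z)^{1/(1-\rho)}$. If $\rho>\rho^*$, the moment of order $p^*$ would then be bounded uniformly in $H$. This contradicts Theorem 4.6 or 4.7. ∎

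## 5 Conclusion

The one-step properties of an $f$-divergence do not determine its effect as a statewise penalty over a long horizon. A mass-covering generator gives horizon-free coverage when $R/\lambda$ is below its slope at infinity. Above that slope, the worst-case forward KL grows like $\sqrt H$. A generator with nondecreasing curvature controls amplification up to a threshold set by its value and slope at zero. For token generation with small $\lambda$ and long horizons, reverse KL therefore has better worst-case coverage than forward KL, and a better worst-case $\chi^2$-divergence than $\chi^2$.

These results concern exact optima and worst-case instances. We have not determined the order of $\mathcal K$ at $B=\ell$ beyond $o(\sqrt H)$, or the exact moment thresholds for $p>2$.
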